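\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\F{{\mathbb F}}
\def\E{{\mathbb E}}
\def\D{\mathcal{D}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\FF{\mathcal{F}}
\def\ter{\mathrm{\mathbf{ter}}}

\title{Unique minimal reductions of relations:\\ rigidity of bond diagrams on large finite domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
The shape of a bond of ternary relations, in the sense of C.S. Peirce, is a cubic graph with hanging edges. For arities $n\geq4$ we determine which of these diagrams occur in minimal reductions of non-degenerate relations. They are exactly the connected ones in which every set of two or more vertices has at least four boundary edges. Moreover, each of them is the \emph{only} minimal diagram of some relation on every sufficiently large finite domain. Such relations arise, with probability tending to $1$, when the factors are chosen at random and a vanishing share of their entries is overwritten in a fixed way. As consequences, we classify connected diagrams by the relations they can express, find the values of ternarity on non-degenerate relations, and identify the largest ternarity expressible by a diagram with its asymptotic storage capacity. We also show that, on a large $d$-element domain, almost all $n$-ary relations with a given number of tuples between $d^{1+\varepsilon}$ and $d^{2-\varepsilon}$ have the cycle as their only purely ternary minimal bond graph.
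\end{abstract}

\section*{Introduction}

A bond is a primitive positive formula in which every bound variable joins two predicates and every free variable occurs once. Peirce's reduction thesis, formalized by Herzberger \cite{Herz} and Burch \cite{Bur}, says that bonds build all relations from those of arity at most three, and that ternaries are indispensable for this. Koshkin \cite{K1,K2} made the thesis quantitative by introducing the \emph{ternarity} of a relation, the least number of ternaries in such a bond. When all factors are ternary, the shape of a bond is a cubic graph with a hanging edge for each attribute. We call it a diagram.

On infinite domains the diagram says nothing about the relation. Every connected diagram with $n\geq4$ hanging edges expresses every $n$-ary relation, and the non-degenerate ones all have ternarity $n-2$. On finite domains reductions still exist, see \cite{K3} for an elementary proof and its antecedents in clone theory, but ternarity is unbounded even for quaternaries \cite[Theorem 17]{K1}. Koshkin suggested that minimal reductions expose the way a relation passes information between its attributes. He asked whether their graphs are unique for generic non-degenerate relations, and whether ternarity has an information-theoretic meaning \cite[Problems 4 and 5]{K1}. A prior question is which diagrams are minimal for anything. The only examples that we know of in the literature are trees and the four-vertex diagram of Herzberger's quaternary \cite[Section 9]{K1}.

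There is one evident obstruction. If two or more vertices have at most three boundary edges then their factors can be merged into one. We call diagrams without such sets \emph{tight}. Our main result is that, for $n\geq4$, there is no other obstruction either to minimality or to uniqueness. \emph{Every tight diagram is the only minimal diagram of some non-degenerate relation on every sufficiently large finite domain} (Theorem \ref{Main}). So a table with just four columns can determine an arbitrarily large network of hidden variables, edge by edge. It follows that two connected diagrams express the same relations on all finite domains exactly when merging takes them to the same tight diagram (Corollary \ref{Class}). The size of that tight diagram is the largest ternarity they express, and it is also the limiting number of bits they store, in units of $d^3$, as the domain size $d$ grows (Corollary \ref{Cap}).

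The word `generic' is left undefined in \cite{K1}, and we prove uniqueness under two readings of it. In Theorem \ref{Main} the factors are uniformly random apart from a vanishing share of prescribed entries. Some prescription is necessary, because a bond of fully random factors is almost always the universal relation. In Theorem \ref{Sparse} the relation itself is uniformly random among those of a given size between $d^{1+\varepsilon}$ and $d^{2-\varepsilon}$. We do not settle the question for the uniform distribution on all $n$-ary relations.

Uniqueness theorems are familiar in neighboring settings. A conjunctive query has a unique minimal form \cite{CM}, but there the predicates keep their meaning, whereas a competing bond may use entirely new factors. Diagrams also appear as normal realizations of codes \cite{For} and as tensor networks, whose expressive power is compared by algebraic geometry \cite{LQY}. Arbitrary relations offer no linear structure for such methods. Counting in the manner of Shannon \cite{Sha} can exclude diagrams with fewer vertices, but does not distinguish diagrams of the same size.

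Our proof has three parts. First, we arrange that almost every entry of every factor can be read off the bond, so that a competitor with no more vertices has almost no room to spare. Second, we show that a monotone map of bounded width with nearly full entropy is nearly a permutation of coordinates (Theorem \ref{Dict}). The competitor must therefore store our entries one by one. Third, any two \emph{non-adjacent} factors of a tight diagram can be made to test their contents for disjointness. Two \emph{adjacent} factors filled to capacity cannot do this, since the variable they share is nearly unconstrained. Hence the competitor has the same non-adjacent pairs as we do. The tools come from network coding, Boolean function analysis and information theory, and are credited where they are used.

Sections \ref{Prelim} and \ref{Tight} fix the terminology and state the main theorem. Section \ref{SparseSec} treats sparse relations and is independent of what follows it. Sections \ref{Paths} and \ref{Frame} construct the relations of the main theorem, Section \ref{Mono} studies monotone maps, and Section \ref{Recover} completes the proof. Section \ref{Conseq} draws the consequences, and the last section lists open problems.

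\section{Preliminaries}\label{Prelim}

Relations are defined on a non-empty domain $\D$, and $d:=|\D|$ when it is finite. A relation is \emph{degenerate} when it is a Cartesian product over a non-trivial partition of its positions. We write $[k]:=\{1,\dots,k\}$, and logarithms and entropies are binary. Asymptotic notation refers to $d\to\infty$ with all diagrams fixed.

\begin{definition}
A \textbf{diagram} is a finite connected multigraph $G$ without loops, with $n$ numbered hanging edges called \textbf{loose ends}, in which every vertex has degree $3$. Its vertex set is $V(G)$, and $|G|:=|V(G)|$. Isomorphisms of diagrams preserve the numbering of loose ends. Forgetting the numbering gives the \textbf{bond graph}.
\end{definition}
\noindent Throughout the paper $n\geq4$, so diagrams have at least two vertices. For $X\subseteq V(G)$ let $\partial X$ be the number of \emph{boundary edges} of $X$, those with exactly one end in $X$, loose ends included. For $w\notin X$ let $e(X,w)$ be the number of edges between $X$ and $w$. It is convenient to attach the outer ends of all loose ends to an extra vertex $s$, the \emph{source}, which is not counted in $V(G)$.

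Order the three edges at each vertex. An \emph{entry} is an element of $V(G)\times\D^3$, and a \emph{filling} is a set of entries, that is, a choice of a ternary relation for every vertex. An assignment of elements of $\D$ to all edges determines one entry at each vertex. We call this set of $|G|$ entries a \emph{pattern} for the tuple $x\in\D^n$ assigned to the loose ends. The \emph{bond} of a filling $S$ is
$$
R_G(S):=\{x\in\D^n\mid S\text{ contains a pattern for }x\},
$$
and $\B(G,\D)$ is the set of bonds of all fillings of $G$.

The ternarity $\ter(R)$ is the least number of ternaries in a bond of unaries, binaries and ternaries that equals $R$. For non-degenerate $R$ the unaries and binaries can be merged away, and what remains is connected \cite[Sections 7--8]{K1}. For such $R$, therefore,
$$
\ter(R)=\min\{|G|\mid R\in\B(G,\D)\},
$$
and we call the diagrams attaining this minimum the \emph{minimal diagrams} of $R$.

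\section{Tight diagrams}\label{Tight}

\begin{definition}
A diagram is \textbf{tight} when $\partial X\geq4$ for every set $X$ of at least two vertices. A \textbf{merging} is the contraction to a single vertex of a connected set $X$ with $|X|\geq2$ and $\partial X=3$.
\end{definition}

\begin{lemma}\label{Merge}
Every diagram that is not tight admits a merging, and mergings do not change $\B(G,\D)$. In particular, minimal diagrams are tight.
\end{lemma}
\begin{proof}
Let $|X|\geq2$ and $\partial X\leq3$. If $X$ is disconnected then one of its components has at most one boundary edge, and hence at least two vertices. So we may assume that $X$ is connected. As long as $\partial X\leq2$, add a neighboring vertex to $X$. This raises $\partial X$ by at most $1$, and $\partial V(G)=n\geq4$, so we arrive at $\partial X=3$.

The bond of the factors in $X$ is a single ternary. Conversely, any ternary can be produced on $X$. A spanning tree of $X$ has a vertex from which three edge-disjoint paths lead out through the three boundary edges. Place the ternary there, let the other vertices of the paths pass the values along, and impose no conditions on the remaining edges.
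\end{proof}

\begin{example}\label{Ladder}
Take two paths, each ending in two loose ends, and join them by $l\geq1$ rungs. Attach $n-4$ further loose ends to new vertices subdividing one of the paths. This \emph{ladder} has $2l+n-4$ vertices and is tight. Indeed, a set meeting both paths has at least two boundary edges on each, and a set $X$ within one path has $\partial X\geq|X|+2$. Many more examples, all with $n=4$, come from deleting two adjacent vertices of a cyclically $4$-edge-connected cubic graph and leaving their other four edges as loose ends.
\end{example}

Our main theorem is a strong converse to Lemma \ref{Merge}.

\begin{theorem}[\textbf{Rigidity}]\label{Main}
Let $G$ be a tight diagram with $m$ vertices and $n\geq4$ loose ends. On every sufficiently large finite domain there are a set $\Lambda$ of $(1-o(1))md^3$ entries and a filling $\Phi$ disjoint from $\Lambda$ with the following properties.

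\textup{(i)} The relations $R_T:=R_G(\Phi\cup T)$, $T\subseteq\Lambda$, are non-degenerate and pairwise distinct.

\textup{(ii)} For all but a share $o(1)$ of the sets $T\subseteq\Lambda$ we have $\ter(R_T)=m$, and every minimal diagram of $R_T$ is isomorphic to $G$.
\end{theorem}
\noindent We call $\Phi$ the \emph{frame}. The proof occupies Sections \ref{Paths}--\ref{Recover}. The next example shows that both the frame and the finiteness of the domain are needed.

\begin{example}\label{Triv}
Giving the same value to all inner edges produces $d$ disjoint patterns for a given tuple. A uniformly random filling contains none of them with probability $(1-2^{-m})^d$, so its bond is almost always $\D^n$.

If $|R|\leq|\D|$, as is always the case on infinite domains, then $R\in\B(G,\D)$ for every diagram $G$ with $n$ loose ends. This is Peirce's hypostatic abstraction. Code the tuples of $R$ by elements of $\D$, require all edges of a spanning tree to carry the same code, and check each loose end against it. For non-degenerate $R$ all trees are then minimal.
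\end{example}

We will use tightness through the following properties.

\begin{lemma}\label{Facts}
Let $G$ be tight.

\textup{(i)} If $X\neq\emptyset$ and $w\notin X$ then $2e(X,w)<\partial X$. In particular, $G$ has no multiple edges.

\textup{(ii)} If $I$ consists of one or two vertices then every component of $G-I$ carries a loose end.
\end{lemma}
\begin{proof}
For (i), $4\leq\partial(X\cup\{w\})=\partial X+3-2e(X,w)$. For (ii), a component $X$ without loose ends would have $\partial X=\sum_{w\in I}e(X,w)<\partial X$.
\end{proof}

\section{Sparse relations}\label{SparseSec}

We first look just past the range of Example \ref{Triv}, where minimal diagrams of random relations can be found directly. For $|R|\leq d^2$ the bound $\ter(R)\leq3n-4$ is proved in \cite[Theorem 15]{K1}. Slightly below $d^2$ it can be improved to $n$, by the construction of Ruzsa and Szemer\'edi \cite{RS}. A similar use of that construction, for testing equality in networks, appears in \cite{AES}. A \emph{cycle diagram} is a cycle of length $n$ with a loose end at each vertex.

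\begin{theorem}\label{Sparse}
Fix $n\geq4$ and $\varepsilon>0$. For large $d$, every $n$-ary relation with at most $d^{2-\varepsilon}$ tuples is a bond on every cycle diagram. Among the $n$-ary relations with a given number of tuples between $d^{1+\varepsilon}$ and $d^{2-\varepsilon}$, all but a share $o(1)$ are non-degenerate, have ternarity $n$, and have only cycle diagrams as minimal diagrams. In particular, their minimal bond graph is unique.
\end{theorem}
\begin{proof}
By Behrend's construction \cite{Beh}, in the form given in \cite{Alon}, there is a set $B$ of $d^{1-o(1)}$ positive integers not exceeding $d/(2n)$ in which $b_1+\dots+b_{n-1}=(n-1)b_n$ has only constant solutions. Let $\D=[d]$, and give each $x\in R$ its own pair $(a,b)$ with $1\leq a\leq d/2$ and $b\in B$. Associate with $x$ the pattern that has $x$ on the loose ends and $a,a+b,\dots,a+(n-1)b$ on the successive edges of the cycle. Fill the diagram with the union of these patterns.

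Consider any pattern in this filling, with values $y_0,\dots,y_{n-1}$ on the cycle, whose $i$-th entry comes from the pair $(a_i,b_i)$. Then $y_i-y_{i-1}=b_i$ for $i<n$, and $y_{n-1}-y_0=(n-1)b_n$. Hence all $b_i$ coincide and all $a_i$ equal $y_0$. So the bond is $R$.

Now let $R$ be random of the given size, and fix an integer $C>2/\varepsilon$. The expected number of sets of $C$ tuples of $R$ that agree in some two positions is at most $n^2d^2(|R|/d^2)^C=o(1)$. Suppose that there are none. Then a Cartesian product contained in $R$, over a partition with at least two positions on each side, has fewer than $C^2$ tuples. A unary Cartesian factor of $R$ would have fewer than $C$ elements, which would force $|R|<C^2d$. So $R$ is non-degenerate.

A diagram with $m$ vertices has cyclomatic number $(m-n)/2+1$. If $m\leq n$ then it is either a cycle diagram or has a vertex with two loose ends. In the latter case, fixing the value on the third edge of that vertex splits any of its bonds into $d$ Cartesian products of the kind just considered. Since $|R|>C^2d$, such a bond is not $R$.
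\end{proof}

\section{Paths and linear codes}\label{Paths}

From here through Section \ref{Recover}, $G$ is a fixed tight diagram with $m$ vertices. In this section we show that the loose ends can feed any two non-adjacent vertices at full rate simultaneously, with neither of the two acting as a relay.

\begin{lemma}\label{Orient}
Let $u,v$ be distinct non-adjacent vertices of $G$. There are three edge-disjoint paths from $s$ to $u$ and three edge-disjoint paths from $s$ to $v$ such that no edge is traversed in both directions.
\end{lemma}
\begin{proof}
Whenever paths are chosen we orient their edges. An edge is \emph{usable} in a direction unless it is oriented the opposite way. Suppose that three edge-disjoint paths from $s$ to $u$ have been chosen, and let $X\subseteq V(G)$. If $u\in X$ then at least three edges are usable into $X$. If $u\notin X$ then the paths enter and leave $X$ the same number $c\leq\partial X/2$ of times, and $\partial X-c$ edges are usable into $X$. For $|X|\geq2$ this number is at least $3$, except when
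\begin{equation}\label{Except}
u\notin X,\qquad\partial X=4,\qquad c=2.
\end{equation}

Call $X$ a \emph{trap} when $v\in X$, $u\notin X$, $\partial X=4$, and no edge at $v$ is a boundary edge of $X$. Two traps share $v$ and its three neighbors. By the inequality $\partial(X\cup X')+\partial(X\cap X')\leq\partial X+\partial X'$, their union is a trap.

Suppose first that there are no traps. Every set containing $u$ but not $v$ has at least three boundary edges not leading to $v$. For $\{u\}$ this holds by non-adjacency, and for larger sets by Lemma \ref{Facts}(i). By Menger's theorem, we can choose the paths to $u$ so that they avoid $v$. Then three edges are usable into $\{v\}$, and a set containing $v$ and satisfying \eqref{Except} would be a trap. So Menger's theorem gives three edge-disjoint paths from $s$ to $v$ in usable directions.

Otherwise, let $Y$ be the largest trap, and contract it to a vertex $y$ of degree $4$. Temporarily delete an edge at $y$ that is not incident to $u$. Every cut between $s$ and $u$ still has at least three edges, so there are three edge-disjoint paths from $s$ to $u$. Together they pass through $y$ at most once. Restore the edge. Now \eqref{Except} fails for $\{y\}$ because $c\leq1$, and it fails for larger sets containing $y$ by the maximality of $Y$. We obtain three edge-disjoint paths from $s$ to $y$ in usable directions. Let $e_1,e_2,e_3$ be their last edges, and let $e_4$ be the fourth edge at $y$.

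Every subset of $Y$ containing $v$ has at least three boundary edges other than $e_4$. Hence the three paths extend inside $Y$, edge-disjointly, to $v$. If no path to $u$ passes through $y$ we are done. If one does then it leaves by $e_4$ and enters by, say, $e_1$. Let $X$ be the set of vertices reachable from the inner end of $e_1$ within $Y\setminus\{v\}$ in usable directions. Suppose that $X$ misses the inner end of $e_4$. Then all boundary edges of $X$ lie on the paths to $v$, and those paths leave $X$ exactly by the edges from $X$ to $v$. This gives $\partial X=2e(X,v)$, contrary to Lemma \ref{Facts}(i). So the path to $u$ can be completed through $Y\setminus\{v\}$.
\end{proof}

The two families of paths may share edges. Linear network coding \cite{ACLY} resolves such conflicts, and we use it in the algebraic form of \cite{KM}. Let $\F$ be the field with a prime number $q$ of elements.

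\begin{lemma}\label{Code}
Let $u,v$ be distinct and non-adjacent, let $q$ be sufficiently large, and let the edges of $G$ take values in $\F^2$. At each vertex other than $u,v$ one can impose linear equations on the values of its edges so that the following holds.

\textup{(i)} Any values on the loose ends extend to a unique solution.

\textup{(ii)} There are linear bijections $\xi,\zeta:\F^5\times\F\to\F^6$ such that, for all $z\in\F^5$ and $p,r\in\F$, some solution has the values $\xi(z,p)$ on the edges at $u$ and $\zeta(z,r)$ on the edges at $v$.
\end{lemma}
\begin{proof}
Replace every edge by two arcs, each carrying one coordinate. On the paths of Lemma \ref{Orient} both arcs follow the path, on the other loose ends both leave $s$, and on the remaining edges they are opposite. No arcs leave $u$ or $v$, and there are six arc-disjoint paths from $s$ to each of them.

There are also seven arc-disjoint paths from $s$ to the set $\{u,v\}$. Indeed, let $u,v\in X$. If four edges of the paths enter $X$ then eight arcs do. If only three do then no path ever leaves $X$, so a fourth boundary edge lies on no path and supplies a seventh arc.

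At each vertex other than $u,v$ set the value of every outgoing arc equal to a linear combination of the incoming ones, with indeterminate coefficients. The system has the form $y=Ay+Bx$, where $x$ lists the values on the loose ends. We want $\det(1-A)\neq0$, and we want the maps from $x$ to the values at $u$, at $v$, and at both to have ranks at least $6$, $6$ and $7$. Each rank is attained, with $\det(1-A)=1$, by taking coefficients $1$ along the corresponding arc-disjoint paths and $0$ elsewhere. So all the conditions hold outside the zero set of a non-zero polynomial whose degree is bounded in terms of $G$. For large $q$ they can be met simultaneously.

The pairs of values at $u$ and $v$ then form a subspace of $\F^6\oplus\F^6$ of dimension at least $7$ that projects onto both summands. Such a subspace contains the graph of a linear bijection $g$ and a vector $(e,0)$ with $e\neq0$. Choose $\xi$ with $\xi(0,1)=e$, and put $\zeta:=g\xi$.
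\end{proof}

\section{The frame}\label{Frame}

Most elements of the domain will serve as data. The rest will switch the diagram into one of several modes, in which one or two vertices consult their factors and all others act as relays.

Put $k:=\lfloor\log\log d\rfloor$, and let $q$ be the largest prime with $q^2(k^8+k^7)\leq d-2$. Inside $\D$ choose a copy $Q$ of $\F^2\times[k]^8$, the \emph{data symbols}, and $k$ disjoint copies of $\F^2\times[k]^6$ outside $Q$, the \emph{control alphabets}. At least two \emph{spare symbols} remain. Thus, a data symbol consists of a \emph{vector} and eight \emph{digits}, and a control symbol of a vector and six digits. Set
$$
\Lambda_v:=\{v\}\times Q^3,\qquad\Lambda:=\bigcup_v\Lambda_v,\qquad J:=[k]^{24},\qquad K:=|J|,\qquad N:=|\Lambda|=mKq^6.
$$
By the prime number theorem $N=(1-o(1))md^3$. Note also that $K\to\infty$ and $2^K=q^{o(1)}$. We identify $Q^3$ with $\F^6\times J$.

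We also fix a list of $M$ permutations of $Q$, with $M\to\infty$ and $M\leq k^{1/5}$, such that the operator $P$ of averaging over the list has $L^2$ norm $o(1)$ on functions of mean zero. For each even $M\geq4$ and all large $|Q|$ there is such a list with norm at most $3/\sqrt{M}$ \cite{Fri}, so it suffices to let $M$ grow slowly.

There is one \emph{reading mode} for each vertex $v$, with the active set $I=\{v\}$. For each ordered pair $u,v$ of distinct non-adjacent vertices there are $M^4$ \emph{testing modes} with $I=\{u,v\}$. They are indexed by $\mu\in[M]$ and a triple $\rho$ of permutations from the list. For large $d$ there are at most $k$ modes, and each receives its own control alphabet.

In a given mode, the edges at $I$ will carry data symbols and all other edges will carry symbols of that mode's control alphabet. Accordingly, regard each edge as a bundle of eight or six parallel \emph{slots}, one per digit. A set of vertices meeting $I$ has at least $24=3\cdot8=4\cdot6$ boundary slots. This lets us apply Menger's theorem to the slots as follows.
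\begin{itemize}
\item In a reading mode, choose $24$ slot-disjoint paths from $s$ to $v$. For the vectors, choose three edge-disjoint paths from $s$ to $v$, and impose the equations that make the vector constant along each.
\item In a testing mode, choose $24$ slot-disjoint paths from $u$ to $v$, which may pass through $s$. They exist because one side of any cut between $u$ and $v$ avoids $s$. For the vectors, impose the equations of Lemma \ref{Code}. These choices do not depend on $\mu,\rho$.
\end{itemize}
At each $w\notin I$ put into $\Phi$ all triples of symbols of the prescribed kinds whose vectors satisfy the equations at $w$, and whose digits agree on consecutive slots of each chosen path.

In a testing mode we then rename the data symbols in these triples. Fix an injection $\iota:[k]^8\to\F^2$. On each edge at $u$ replace the symbol $(b,c)$ by $(b+\mu\iota(c),c)$, and on the three edges at $v$ apply the three permutations of $\rho$. Finally, for every spare symbol $c$ put the triple $(c,c,c)$ into $\Phi$ at every vertex. This completes the frame. It is disjoint from $\Lambda$, because a vertex outside $I$ has at most two edges leading to $I$.

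For a testing mode, $z\in\F^5$, $p,r\in\F$ and $j\in J$ define the entries
$$
\alpha(z,p,j):=\big(u,\ (\xi(z,p)+\mu\iota(j),\,j)\big),\qquad
\beta(z,r,j):=\big(v,\ \rho(\zeta(z,r),\,\tilde\jmath\,)\big).
$$
Here $\iota$ is applied edge by edge, and $\tilde\jmath$ is $j$ with its digits rearranged as the $24$ paths dictate. The maps $\alpha,\beta$ are bijections onto $\Lambda_u,\Lambda_v$. We call $\{\alpha(z,p,j)\mid j\in J\}$ a \emph{row} and $\{\beta(z,r,j)\mid j\in J\}$ a \emph{column}. Given $T\subseteq\Lambda$, their \emph{contents} are
$$
A_{z,p}:=\{j\mid\alpha(z,p,j)\in T\},\qquad B_{z,r}:=\{j\mid\beta(z,r,j)\in T\}.
$$

\begin{lemma}\label{Works}
The relations $R_T=R_G(\Phi\cup T)$ have the following properties, with $x_t$ and $X_\theta$ independent of $T$.

\textup{(i)} They are non-degenerate.

\textup{(ii)} For each $t\in\Lambda_v$ there is a tuple $x_t$, with control symbols on all loose ends not at $v$, such that $x_t\in R_T$ if and only if $t\in T$.

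\textup{(iii)} For each testing mode and each $\theta=(z,p,r)$ there is a set $X_\theta$ of tuples such that $R_T$ meets $X_\theta$ if and only if $A_{z,p}\cap B_{z,r}\neq\emptyset$.
\end{lemma}
\begin{proof}
(i) Since $G$ is connected, the only tuple of $R_T$ containing a given spare symbol is the constant one. A Cartesian product containing two such constant tuples would also contain a mixture of them.

For the rest, fix a mode. Take a tuple with data symbols on the loose ends at $I$ and this mode's control symbols on the others, and consider a pattern for it in $\Phi\cup\Lambda$. A vertex outside $I$ that sees a control symbol of the mode must use a triple of the mode. By Lemma \ref{Facts}(ii), this propagates to all vertices outside $I$. So the pattern obeys the rules of the mode, and its entries at $I$ lie in $\Lambda$.

(ii) Put the vectors and digits of $t$ at the beginnings of their paths, and complete the tuple in any way with symbols of the prescribed kinds. A pattern for it in $\Phi\cup\Lambda$ exists, and every such pattern has the entry $t$ at $v$.

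(iii) Give the loose ends the vectors provided by Lemma \ref{Code}(ii). Give them arbitrary digits, except that a path passing through $s$ must have the same digit on its two slots there. Rename the symbols on loose ends at $u$ and $v$ as in the frame. Let $X_\theta$ consist of the resulting tuples. In their patterns the vectors are determined, while each of the $24$ paths carries one arbitrary digit. So the pairs of entries that occur at $u,v$ are exactly $\alpha(z,p,j),\beta(z,r,j)$ with $j\in J$.
\end{proof}
\noindent This proves part (i) of Theorem \ref{Main}. We call $\theta$ a \emph{test}, and say that $T$ \emph{passes} it when $A_{z,p}\cap B_{z,r}\neq\emptyset$ and \emph{fails} it otherwise. A mode has $q^7$ tests, and a random $T$ passes nearly all of them. The informative ones are the \emph{critical} tests, those with $B_{z,r}=J\setminus A_{z,p}$. We need to know that they are well distributed.

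Fix $u,v$, and call $L=\{\alpha(z,p,j)\mid p\in\F\}$ a \emph{fiber} with digits $j$. Its vector parts form a line in the direction $\xi(0,1)$, so the partition of $\Lambda_u$ into fibers does not depend on $\mu$. The rows do depend on it. The $\mu$-row through $(b,j)$ consists of the points $(b+\mu(\iota(j')-\iota(j)),j')$, $j'\in J$. For $\mu\neq\mu'$, therefore, the $\mu$-row and the $\mu'$-row through an entry have only that entry in common.

\begin{definition}
A set $T\subseteq\Lambda$ is \textbf{typical} when the following holds for all distinct non-adjacent $u,v$.

\textup{(a)} For every mode, every $z$ and every $a\subseteq J$, the number of $r$ with $B_{z,r}=a$ is $(1\pm\frac1k)\,q2^{-K}$.

\textup{(b)} For every fiber $L$ with digits $j$, all $\mu\neq\mu'$, and all $a,a'\subseteq J$ that agree at $j$, the number of entries of $L$ whose $\mu$-row has content $a$ and whose $\mu'$-row has content $a'$ is $(1\pm\frac1k)\,q2^{1-2K}$.
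\end{definition}
\noindent Almost all $T$ are typical. Each of these $q^{O(1)}$ counts has the stated mean and depends on at most $2Kq$ independent bits, each of which changes it by at most $2$. By the bounded differences inequality \cite{McD}, each condition fails with probability at most $\exp(-q^{1-o(1)})$. Summing (b) over $a'$ gives the analog of (a) for rows. In particular, for typical $T$ every row and every column takes part in at most $2q2^{-K}$ critical tests.

\begin{lemma}\label{Mix}
Let $T$ be typical, and let $X\subseteq\Lambda_u\cap T$ and $Y\subseteq\Lambda_v\setminus T$ have densities $\lambda_X,\lambda_Y$ in $\Lambda_u,\Lambda_v$. For a testing mode of $u,v$ count the quadruples $(z,p,r,j)$ such that $(z,p,r)$ is critical, $\alpha(z,p,j)\in X$ and $\beta(z,r,j)\in Y$. The average of this count over $\mu,\rho$ is $(2\lambda_X\lambda_Y+o(1))\,Kq^72^{-K}$, uniformly in $T,X,Y$.
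\end{lemma}
\begin{proof}
Given $\mu,\rho,z,j$, let $L$ be the corresponding fiber, and put $\lambda_L:=|X\cap L|/q$ and
\begin{align*}
f_\mu(a)&:=\tfrac{2^K}{q}\,\#\{t\in X\cap L\mid\text{the $\mu$-row of $t$ has content }a\},\\
g(a)&:=\tfrac{2^K}{q}\,\#\{r\mid\beta(z,r,j)\in Y,\ B_{z,r}=J\setminus a\}.
\end{align*}
The count equals $Kq^72^{-K}\,\E_{z,j,a}[f_\mu(a)g(a)]$. Both functions vanish unless $j\in a$, we have $g\leq2$, and the mean of $f_\mu$ over the sets $a\ni j$ is $2\lambda_L$.

Fix $L$ and let $\mu$ vary. On the sets $a\ni j$ let $\varphi_\mu$ be the sign of $f_\mu-2\lambda_L$ minus the mean of that sign. For $t\in T\cap L$ let $\varphi_\mu(t)$ be its value on the content of the $\mu$-row of $t$. By the Cauchy--Schwarz inequality,
$$
\E_\mu\E_{a\ni j}|f_\mu(a)-2\lambda_L|=\frac2q\sum_{t\in X\cap L}\E_\mu\varphi_\mu(t)
\leq2\Big(\frac1q\sum_{t\in T\cap L}\big(\E_\mu\varphi_\mu(t)\big)^2\Big)^{1/2}.
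$$
Expand the square. The terms with $\mu=\mu'$ contribute $O(1/M)$. By (b), the others contribute $O(1/k)$, since each $\varphi_\mu$ has mean zero. So the left side is $o(1)$.

For each $\mu$ the pair $(z,j)$ runs once through all fibers. Hence, up to $o(1)$, the average of $\E_{z,j,a}[f_\mu g]$ over the modes is
$$
2\,\E_\mu\E_{z,j,r}\big[\lambda_L\cdot\E_\rho1_Y(\beta(z,r,j))\big].
$$
The last factor is the value of $P^{\otimes3}1_Y$ at the uniformly distributed point $(\zeta(z,r),\tilde\jmath\,)$, so it is within $o(1)$ of $\lambda_Y$ in $L^2$. The mean of $\lambda_L$ is $\lambda_X$, and the claim follows.
\end{proof}

\section{Monotone maps of nearly full entropy}\label{Mono}

Membership of a tuple in a bond is a monotone disjunctive normal form (DNF) in the entries, with the patterns as terms. Its \emph{width}, the largest size of a term, is the number of vertices. In this section we show that such formulas can store information with almost no waste in essentially only one way. Subsets of a finite set $\Omega$ are identified with assignments of Boolean variables, and $\E_0$ denotes expectation over all assignments.

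We need two known lemmas, and include their short proofs. The first is the decomposition into dense sources from \cite{GLMWZ}, and the second is a weak form of DNF sparsification \cite{GMR}.

\begin{lemma}\label{Dense}
Let $\FF$ be a family of at least $2^{|\Omega|-\Delta}$ subsets of $\Omega$, and let $0<\delta<1$. One can fix the values of a set $I$ of at most $\Delta/\delta$ variables so that at least $2^{-|I|}|\FF|$ members remain, and any assignment to any $i$ other variables occurs in a share at most $2^{-(1-\delta)i}$ of them.
\end{lemma}
\begin{proof}
Take a maximal $I$ on which some assignment occurs in a share at least $2^{-(1-\delta)|I|}$ of $\FF$, and fix that assignment. Maximality gives the last claim. The bound on $|I|$ follows from $2^{|\Omega|-|I|}\geq2^{|\Omega|-\Delta-(1-\delta)|I|}$.
\end{proof}
\noindent For fixed $l$ and $\delta\to0$, the distribution of any $l$ remaining variables tends to the uniform one, uniformly in the choice of the variables.

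\begin{lemma}\label{Sandwich}
For all $w$ and $\varepsilon>0$ there is $l$ such that every monotone DNF $f$ of width at most $w$ satisfies $f^-\leq f\leq f^+$ and $\E_0(f^+-f^-)\leq\varepsilon$ for some Boolean functions $f^\pm$ of a common set of at most $l$ variables.
\end{lemma}
\begin{proof}
Use induction on $w$, constant functions being trivial. Choose $b$ with $(1-2^{-w})^b\leq\varepsilon$. If $f$ has $b$ disjoint terms, let $f^-$ be their disjunction and $f^+:=1$. Otherwise some set of at most $wb$ variables meets all terms. Each assignment to it lowers the width, and we combine the functions obtained for these assignments.
\end{proof}

Consider a sequence of instances with $N\to\infty$, and call a family \emph{large} when it has $2^{N-o(N)}$ members. Any feature of the members that takes $2^{o(N)}$ values, such as a subset of size $o(N)$ of a set of size $O(N)$, can be made constant by passing to a large subfamily. We call this \emph{fixing} the feature.

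\begin{theorem}\label{Dict}
Let $|\Lambda|=N$ and $|\Omega|\leq N+o(N)$. Let $f$ map subsets of $\Omega$ to subsets of $\Lambda$, the condition $t\in f(S)$ being given by a monotone DNF $f_t$ of width at most a fixed $w$. Suppose that $f$ is injective on a large family. Then there are a large subfamily, a set $\Lambda_0\subseteq\Lambda$ of size $N-o(N)$, and an injection $\pi:\Lambda_0\to\Omega$ such that $\pi(t)$ occurs in $f_t$ and, on the subfamily, $f(S)\setminus\Lambda_0$ is constant and
$$
t\in f(S)\iff\pi(t)\in S\qquad\text{for all }t\in\Lambda_0.
$$
\end{theorem}
\begin{proof}
Apply Lemma \ref{Dense} with $\delta\to0$ so slowly that only $o(N)$ variables are fixed, and substitute their values into all $f_t$. Let $S$ be uniform on the resulting large subfamily, with expectation $\E$. By Lemma \ref{Sandwich},
\begin{equation}\label{Fool}
\E g=\E_0g+o(1)\quad\text{uniformly over monotone DNFs $g$ of width at most }2w.
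\end{equation}
The $N$ bits $f_t(S)$ have joint entropy $N-o(N)$. By subadditivity, if they are partitioned into groups then the entropies of the groups fall short of their sizes by $o(N)$ in total.

Fix $0<\varepsilon<1/20$, take $l$ from Lemma \ref{Sandwich}, and put $\tau:=\varepsilon/l$. Discard the $o(N)$ indices $t$ with $|\E f_t-\frac12|>\varepsilon$. The \emph{influence} of a variable on $f_t$ is the probability, over all assignments, that flipping it changes $f_t$. Let $V_t$ be the set of variables of influence at least $\tau$.

Resampling all variables other than the $l$ variables of $f_t^\pm$ changes $f_t$ with probability at most $2\varepsilon$. Resampling also those of the $l$ variables that lie outside $V_t$ adds at most $l\tau=\varepsilon$. Fixing the resampled values suitably, we see that $f_t$ is $3\varepsilon$-close to a monotone function of the variables in $V_t$. This function is not constant, by \eqref{Fool}. So $V_t\neq\emptyset$, and if $V_t$ is a single variable then $f_t$ is $3\varepsilon$-close to that variable.

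Suppose that $V_t$ and $V_{t'}$ share a variable. Conditionally on its value, the monotone functions $f_t,f_{t'}$ have non-negative covariance under $\E_0$, by Harris's inequality \cite{Har}. Their conditional means have covariance at least $\tau^2/4$. Hence so do $f_t,f_{t'}$ under $\E_0$, and by \eqref{Fool} their covariance under $\E$ is eventually at least $\tau^2/5$. Their joint entropy is then at most $2-c$ with $c=c(\tau)>0$. So a maximal collection of disjoint pairs $t,t'$ of this kind has size $o(N)$. Discard these indices as well.

The remaining $N-o(N)$ sets $V_t$ are non-empty and disjoint. Since $|\Omega|\leq N+o(N)$, all but $o(N)$ of them are singletons $\{\pi(t)\}$. For those $t$, the bit $f_t(S)$ differs from the variable $\pi(t)$ with probability at most $3\varepsilon+o(1)$, again by \eqref{Fool}.

Now let $\varepsilon\to0$ slowly. By Markov's inequality, at least half of the sets $S$ have only $o(N)$ such disagreements. Fix the set of disagreements, remove it from the domain of $\pi$ to obtain $\Lambda_0$, and fix $f(S)\setminus\Lambda_0$.
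\end{proof}

\section{Recovering the diagram}\label{Recover}

Suppose that $H$ is a tight diagram with $|H|\leq m$, and that along some sequence of domain sizes there is a large family $\FF$ of typical sets $T$ with $R_T\in\B(H,\D)$. We will show that $H\cong G$.

Let $\Omega:=V(H)\times\D^3$, and for each $T\in\FF$ choose a filling $S_T\subseteq\Omega$ with $R_H(S_T)=R_T$. The map $f(S):=\{t\mid x_t\in R_H(S)\}$ is given by monotone DNFs of width at most $m$, and $f(S_T)=T$ by Lemma \ref{Works}(ii). So the $S_T$ are distinct, which forces $|H|=m$. By Theorem \ref{Dict}, after passing to a large subfamily we may assume that $T\setminus\Lambda_0$ is constant on $\FF$ and
\begin{equation}\label{Copy}
t\in T\iff\pi(t)\in S_T\qquad(t\in\Lambda_0,\ T\in\FF).
\end{equation}
For $v\in V(G)$ and $v'\in V(H)$ let $h(v,v')$ be the limit, along a subsequence, of the share of $\Lambda_v$ that $\pi$ sends to entries at $v'$. The rows of the matrix $h$ sum to $1$ and its columns to at most $1$, so it is doubly stochastic.

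\begin{lemma}\label{Key}
If $u,v$ are distinct and non-adjacent in $G$, and $u',v'$ are adjacent in $H$, then $h(u,u')\,h(v,v')=0$.
\end{lemma}
\begin{proof}
Suppose not. Let $X\subseteq\Lambda_u$ and $Y\subseteq\Lambda_v$ consist of the entries that $\pi$ sends to $u'$ and $v'$, respectively. Their densities are at least some constant $\eta>0$. By Chernoff's bound, we may discard from $\FF$ the sets $T$ for which $X\cap T$ or $Y\setminus T$ has density below $\eta/3$. For a test $\theta=(z,p,r)$ put
$$
J_\theta:=\{j\mid\alpha(z,p,j)\in X,\ \beta(z,r,j)\in Y\}.
$$
Apply Lemma \ref{Mix} to $X\cap T$ and $Y\setminus T$. For each $T$ it gives a testing mode in which, with $c:=\eta^2/5$,
\begin{equation}\label{Many}
\sum_{\theta\text{ critical for }T}|J_\theta|\ \geq\ cKq^72^{-K}.
\end{equation}
Fix this mode. From now on rows, columns and tests refer to it. Let $\Gamma_\theta\subseteq\Omega$ be the image under $\pi$ of the part of the row and the column of $\theta$ that lies in $\Lambda_0$. By \eqref{Copy}, whether a member $T$ of $\FF$ fails $\theta$ is determined by $S_T\cap\Gamma_\theta$. A \emph{$\theta$-pattern} is a pattern in $H$ for a tuple of $X_\theta$. By Lemma \ref{Works}(iii), $T$ passes $\theta$ if and only if $S_T$ contains a $\theta$-pattern.

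\smallskip
\noindent\emph{Step 1: a small set accounts for all failures.} We claim that, after passing to a large subfamily, there is a set $Z\subseteq\Omega$ of size $o(N)$, disjoint from every $S_T$, such that
\begin{equation}\label{Star}
\text{if $T\in\FF$ fails $\theta$, then every $\theta$-pattern $W$ with $W\cap\Gamma_\theta\subseteq S_T$ meets $Z$.}
\end{equation}
The proof is a compression argument in the style of \cite{GT}. For $\theta$ and $W$ as in \eqref{Star}, call $W\setminus S_T$ a \emph{gap} of $T$. It is non-empty, has at most $m$ elements, and misses $\Gamma_\theta$. Let $\nu(T)$ be the largest number of pairwise disjoint gaps. Fix $\gamma>0$, and let $\FF_\gamma$ consist of those $T$ with $\nu(T)\geq\gamma N$.

Partition $\Omega$ into cells: the images of the rows, the images of the columns, and singletons. Select each cell with probability $1/2$, and put each element of a selected cell into a set $U$ with probability $1/2$, all independently. Say that a gap, with its $\theta$ and $W$, is \emph{exposed} when $\Gamma_\theta\cap U=\emptyset$ and $W\cap U=W\setminus S_T$. This has probability at least $b:=4^{-m-1}$. So with probability at least $b/2$, a share at least $b/2$ of a given collection of gaps is exposed. Hence one set $U$ exposes at least $b\gamma N/2$ disjoint gaps for a share at least $b/2$ of the members of $\FF_\gamma$.

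Consider such a member, and suppose that only $S_T\setminus U$ is known. We can then list all sets $W\cap U$, where $\theta$ is a failed test with $\Gamma_\theta\cap U=\emptyset$ and $W$ is a $\theta$-pattern with $W\setminus U\subseteq S_T$. No listed set is contained in $S_T$, and all exposed gaps are listed. Choose $\lceil b\gamma N/2\rceil$ disjoint sets from the list by a fixed rule. They leave at most $2^{|U|}(1-2^{-m})^{b\gamma N/2}$ possibilities for $S_T\cap U$. Therefore,
$$
|\FF_\gamma|\leq\tfrac2b\,2^{|\Omega|}(1-2^{-m})^{b\gamma N/2}=o(|\FF|).
$$
Letting $\gamma\to0$ slowly, we may assume that $\nu(T)=o(N)$ on $\FF$. The union of a maximal collection of disjoint gaps of $T$ has size $o(N)$, misses $S_T$, and meets every gap of $T$. Fix this union and call it $Z$. The claim is proved.

\smallskip
\noindent\emph{Step 2: rich tests.} A \emph{line} is a set of $d$ entries at $u'$, or at $v'$, that differ only in the value on the edge $u'v'$. Call it \emph{heavy} when at least $d/3$ of them lie in $Z$. The heavy lines contain at most $3|Z|=o(Kq^6)$ entries in all. Delete from $X$ and $Y$ the entries that $\pi$ sends into heavy lines, and redefine $J_\theta$ accordingly.

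Every row and column takes part in at most $2q2^{-K}$ critical tests. So the deletion changes the sum in \eqref{Many} by $o(Kq^72^{-K})$, and the sum has at most $2q^72^{-K}$ terms. Call $\theta$ \emph{rich} when $|J_\theta|\geq cK/4$, a property that does not depend on $T$. It follows that every $T\in\FF$ has at least $\frac c3q^72^{-K}$ rich critical tests.

\smallskip
\noindent\emph{Step 3: a test whose two sides vary independently.} We claim that there are a rich test $\theta=(z,p,r)$ and a family $\A$ of $2^{K-o(K)}$ subsets of $J$ such that
\begin{equation}\label{Rect}
\text{for all $a,a'\in\A$ some $T\in\FF$ has $A_{z,p}=a'$ and $B_{z,r}=J\setminus a$.}
\end{equation}
Let $T$ be uniform on $\FF$. We first remove correlations by conditioning, as in \cite{RT}. Put $l:=\lfloor\sqrt q\rfloor$, choose $p_1,\dots,p_l\in\F$ independently at random, and let $\mathbf A_i$ be the list of the contents $A_{z,p_i}$ over all $z$. For each column and each choice of the $p_i$, the chain rule for mutual information gives
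$$
\sum_{i=1}^lI(B_{z,r};A_{z,p_i}\mid\mathbf A_1,\dots,\mathbf A_{i-1})\leq I(B_{z,r};\mathbf A_1,\dots,\mathbf A_l)\leq K.
$$
So for some $i$ and $p_1,\dots,p_{i-1}$, the average of $I(B_{z,r};A_{z,p}\mid\mathbf A_1,\dots,\mathbf A_{i-1})$ over all tests is at most $K/l$. The condition takes at most $2^{lKq^5}=2^{o(N)}$ values, and those of probability below $\frac142^{-lKq^5}$ have total probability at most $\frac14$. By Markov's inequality, we can fix a value so that $\FF$ remains large and the average of $I(B_{z,r};A_{z,p})$ is at most $2K/l$. By Pinsker's and Markov's inequalities, for all but a share $q^{-1/10}$ of the tests the joint distribution of $A_{z,p},B_{z,r}$ is now within $q^{-1/10}$ of the product distribution in total variation. Call these tests \emph{split}.

Next, let $C$ be the content of a row or column, with distribution $\kappa$ and entropy $K-\Delta_C$. The random variable $\psi:=K+\log\kappa(C)$ has mean $\Delta_C$, and $\Pr(\psi<-y)\leq2^{-y}$. Hence $\E\max(\psi,0)\leq\Delta_C+2$. The $2q^6$ rows and columns are disjoint, so subadditivity shows that the average of $\Delta_C$ is $o(K)$. Call a value $a$ \emph{regular} for $C$ when
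$$
2^{-2K}\leq\kappa(a)\leq2^{-(1-\delta)K}.
$$
If $\delta\to0$ slowly enough then the expected share of rows and columns with irregular content is $o(1)$. The expected number of critical tests that involve them is $o(q^72^{-K})$. The number of tests that are not split is also $o(q^72^{-K})$, because $2^K=q^{o(1)}$.

By Step 2 and averaging over the $q^7$ tests, some rich split test $\theta$ is critical, with both contents regular, with probability at least $\frac c42^{-K}$. Let $\A$ consist of the $a$ such that $a$ is regular for its row and $J\setminus a$ is regular for its column. Then
$$
\tfrac c4\,2^{-K}\leq|\A|\,2^{-2(1-\delta)K}+q^{-1/10},
$$
so $|\A|\geq2^{K-o(K)}$. For $a,a'\in\A$ the event in \eqref{Rect} has probability at least $2^{-4K}-q^{-1/10}>0$. The claim is proved.

\smallskip
\noindent\emph{Step 4: changing the value on the edge $u'v'$.} Restrict $\A$ to the sets with the most frequent trace outside $J_\theta$. At least $2^{|J_\theta|-o(K)}$ sets remain, and $|J_\theta|\geq cK/4$. Apply Lemma \ref{Dense} on $J_\theta$ with a sufficiently small constant in place of $\delta$. We may then assume that all members of $\A$ agree outside a non-empty set $J'\subseteq J_\theta$, and that on any $m$ or fewer elements of $J'$ they take all possible traces.

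Choose $a,a'\in\A$ with $a'\not\subseteq a$, and take $T$ from \eqref{Rect}. It passes $\theta$, so $S_T$ contains a $\theta$-pattern $W$, which misses $Z$. Put
$$
J_1:=\{j\mid\pi(\alpha(z,p,j))\in W\},\qquad J_2:=\{j\mid\pi(\beta(z,r,j))\in W\}.
$$
By \eqref{Copy}, $J_1\subseteq a'$ and $J_2\cap a=\emptyset$. Thus $J_1\cap J_2\subseteq a'\setminus a\subseteq J_\theta$.

We can arrange that $J_1\cap J_2=\emptyset$. Indeed, if $j\in J_1\cap J_2$ then $j\in J_\theta$, so the two corresponding entries are the entries of $W$ at $u'$ and $v'$, and their lines are not heavy. Since $2d/3+2K<d$, there is a new value on the edge $u'v'$ for which both entries avoid $Z\cup\Gamma_\theta$. Change $W$ accordingly. It need no longer lie in $S_T$, but it is still a $\theta$-pattern that misses $Z$. The sets $J_1,J_2$ have only shrunk, and they are now disjoint because $W$ has no element of $\Gamma_\theta$ at $u'$.

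Since $|J_1|+|J_2|\leq m$, some $a''\in\A$ contains $J_1$ and misses $J_2$. Inside $J'$ this holds because all traces occur, and outside $J'$ because $a''$ agrees there with $a$ and $a'$. By \eqref{Rect}, some $T''\in\FF$ has the contents $a''$ and $J\setminus a''$. It fails $\theta$, and $W\cap\Gamma_\theta\subseteq S_{T''}$ by \eqref{Copy}. So $W$ meets $Z$ by \eqref{Star}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
We first finish showing that $H\cong G$. By Birkhoff's theorem on doubly stochastic matrices, there is a bijection $\sigma:V(G)\to V(H)$ with $h(v,\sigma(v))>0$ for all $v$. By Lemma \ref{Key}, $\sigma^{-1}$ takes adjacent vertices to adjacent vertices. Neither diagram has multiple edges, and each has $(3m-n)/2$ inner edges. So $\sigma$ is an isomorphism of the underlying graphs.

Suppose that the $i$-th loose end is at $\sigma(v)$ in $H$ but not at $v$ in $G$. For $t\in\Lambda_v\cap\Lambda_0$ the entry $\pi(t)$ belongs to a pattern for $x_t$, and $x_t$ has a control symbol in position $i$. If $\pi(t)$ is at $\sigma(v)$ then it contains that symbol. Only $o(d^3)$ entries contain control symbols, so $h(v,\sigma(v))=0$, a contradiction. Thus, $\sigma$ preserves the loose ends and $H\cong G$.

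Consequently, for each tight $H\not\cong G$ with $n$ loose ends and $|H|\leq m$ there is $c_H>0$ such that, for large $d$, at most $2^{(1-c_H)N}$ typical sets $T$ have $R_T\in\B(H,\D)$. There are finitely many such $H$, and almost all $T$ are typical. Every minimal diagram of $R_T$ is tight by Lemma \ref{Merge} and has at most $m$ vertices. This proves (ii), and (i) was proved in Lemma \ref{Works}.
\end{proof}

\section{Cores, capacity and ternarity}\label{Conseq}

Call a tight diagram obtained from $G$ by mergings a \emph{core} of $G$. By Lemma \ref{Merge}, cores exist and express the same relations as $G$. It turns out that merging accounts for all coincidences of expressive power.

\begin{corollary}[\textbf{Classification of diagrams}]\label{Class}
The core of a diagram with $n\geq4$ loose ends is unique up to isomorphism. For two such diagrams $G,H$ the following are equivalent.

\textup{(i)} $\B(G,\D)=\B(H,\D)$ on all domains.

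\textup{(ii)} $\B(G,\D)=\B(H,\D)$ on arbitrarily large finite domains.

\textup{(iii)} $G$ and $H$ have isomorphic cores.
\end{corollary}
\begin{proof}
Lemma \ref{Merge} shows that (iii) implies (i), which implies (ii). Assume (ii), and let $G',H'$ be any cores, say with $|H'|\leq|G'|$. On a large enough domain where (ii) holds, Theorem \ref{Main} gives a relation whose only minimal diagram is $G'$. It is also a bond on $H'$, so $H'\cong G'$. The case $H=G$ gives uniqueness.
\end{proof}

A single ternary stores $d^3$ bits, and a diagram can be said to store $\log|\B(G,\D)|$ bits. The ratio of the two gives ternarity an information-theoretic meaning.

\begin{corollary}[\textbf{Capacity}]\label{Cap}
Let $G$ be a diagram with $n\geq4$ loose ends whose core has $m$ vertices. Then $d^{-3}\log|\B(G,\D)|\to m$ as $d\to\infty$, and for large $d$ the largest ternarity of a relation in $\B(G,\D)$ is $m$.
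\end{corollary}
\begin{proof}
The core has $2^{md^3}$ fillings, and their bonds have ternarity at most $m$. Theorem \ref{Main} supplies $2^{(m-o(1))d^3}$ distinct bonds of ternarity $m$.
\end{proof}

\begin{corollary}\label{Values}
Let $n\geq4$. If $m\geq n-2$ and $m\equiv n\pmod 2$ then every sufficiently large finite domain carries a non-degenerate $n$-ary relation of ternarity $m$. No other integer is the ternarity of a non-degenerate $n$-ary relation.
\end{corollary}
\begin{proof}
Apply Theorem \ref{Main} to the ladders of Example \ref{Ladder}. The converse is in \cite[Section 9]{K1}.
\end{proof}

\section{Conclusions and open problems}

For arities $n\geq4$, three properties of a diagram turned out to be equivalent: being tight, being minimal for some non-degenerate relation, and being the only minimal diagram of one. This sharpens the contrast between finite and infinite domains observed in \cite{Herz,K1}. On an infinite domain the relations expressible by a diagram reveal only its number of loose ends, while on large finite domains they reveal its entire core.

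The relations of Theorem \ref{Main} are as numerous as all bonds on $G$ to the first order in the exponent. This does not make them a majority of those bonds.
\begin{quote}{\bf Problem 1:} For a tight diagram $G$, do almost all members of $\B(G,\D)$ have $G$ as their only minimal diagram when $d\to\infty$? Is the minimal bond graph of a uniformly random $n$-ary relation unique?
\end{quote}
Our proof needs very large domains, and we did not estimate the threshold.
\begin{quote}{\bf Problem 2:} How large must the domain be, in terms of $m$, for every tight diagram with $m$ vertices to be the only minimal diagram of some relation?
\end{quote}
Theorem \ref{Main} shows that a tight diagram cannot be simulated on all finite domains by a different one with at most as many vertices. Larger diagrams sometimes can simulate it, as longer ladders simulate shorter ones.
\begin{quote}{\bf Problem 3:} Is it decidable whether $\B(G,\D)\subseteq\B(H,\D)$ on all sufficiently large finite domains?
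\end{quote}
Finally, Theorem \ref{Sparse} stops short of $d^2$ tuples.
\begin{quote}{\bf Problem 4:} Find the minimal diagrams of random $n$-ary relations with $d^{\,a}$ tuples for $2\leq a<3$.
\end{quote}

\end{document}
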